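\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{g^{\mathrm s}}
\newcommand{\gn}{g^{\mathrm n}}
\newcommand{\gb}{g^{\mathrm b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A Parameter-Free Zeroth-Order Algorithm with Linear Speedup and
One-Bit Messages for Decentralized Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parameter-Free Zeroth-Order Optimization with One-Bit Messages}
\institute{}
\maketitle

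\begin{abstract}
A network of $n$ agents minimizes a nonsmooth convex average of stochastic
objectives in $\R^d$ from two-point function values. The parameter-free method
D-POEM of Chen and Rogozin sends a vector over every link in every iteration.
Its error after $T$ iterations is $\Ot(LD\sqrt d/((1-\sigma)\sqrt T))$, where
$L$ is the Lipschitz constant of the samples, $D$ is the diameter of the domain
and $1-\sigma$ is the spectral gap. We give a parameter-free method that uses
shared randomness and, per round, one query per agent and \emph{one bit} per
link. On every network of diameter at most $\sqrt d$ its error is
$\Ot(LD\sqrt{d/(nT)}+L_0Dd/T)$ with high probability, where $L_0\le L$ is the
Lipschitz constant of the average. Only the average has to be convex. The full
bound covers all networks and bandwidths. The number of bits per link that
suffices for linear speedup at accuracy $\eps$ drops from order $d^{5/4}/\eps$,
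the cost of tuned accelerated smoothing, to order $d/\eps$. In high dimension
the rate is optimal up to logarithms.
\keywords{Zeroth-order optimization \and Parameter-free methods \and
Decentralized optimization \and Limited bandwidth.}
\end{abstract}

\section{Introduction}

In decentralized zeroth-order optimization, agents search for a common
minimizer although none of them can compute a gradient. An agent sees noisy
values of its own objective and talks to its neighbors in a graph. A two-point
query yields essentially one number, yet the methods with the best guarantees
exchange $d$ numbers at a time. For large $d$, bandwidth then limits their
speed.

A single agent needs on the order of $dL^2D^2/\eps^2$ queries to reach accuracy
$\eps$ \cite{DJWW,Shamir}. POEM \cite{RL} attains this up to logarithms without
knowing $L$ or $D$, and Dorn et al.\ \cite{Dorn} give an adaptive accelerated
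method, also centralized. Chen and Rogozin \cite{CR} extend POEM to networks.
Their main result \cite[Theorem~2]{CR} bounds the expected gap of a network
average, conditioned on a likely event, by
\begin{equation}\label{eq:source}
\Ot\Bigl(\frac{LD\sqrt d}{(1-\sigma)\sqrt T}\Bigr).
\end{equation}
This bound does not decrease with the number of agents.

Two families of tuned methods do better, in different respects
(Table~\ref{tab}). Sliding \cite{LLZ,BGG} communicates little, but every agent
makes as many queries as if it were alone. Accelerated randomized smoothing
\cite{DBW,Scaman,Gas} divides the queries among the agents, and its
communication depends only on the Lipschitz constant $L_0$ of the average.
However, it communicates an extra factor $d^{1/4}$. Scalar messages along shared
random directions have been analyzed for smooth objectives
\cite{CORE,DeComFL,OPT}. For nonsmooth objectives, the compressed methods of
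\cite{SafeEF,YLZ} have error of order $\sqrt{d/T}$ with one coordinate per
round, again with no gain from $n$. We know of no published method that has both
linear speedup and communication of order $d/\eps$, even with tuning.

\begin{table}[t]
\centering
\caption{Leading terms at accuracy $\eps$, without logarithms and network
factors. The last row is Corollary~\ref{cor}(b).}\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Method & Queries per agent & Numbers sent per link\\
\hline
D-POEM \cite{CR} & $dL^2D^2/\eps^2$ & $d^2L^2D^2/\eps^2$\\
Sliding \cite{BGG} & $dL^2D^2/\eps^2$ & $dLD/\eps$\\
Accelerated smoothing \cite{Scaman,Gas} & $dL^2D^2/(n\eps^2)$ & $d^{5/4}L_0D/\eps$\\
This paper & $dL^2D^2/(n\eps^2)$ & $dL_0D/\eps$\\
\hline
\end{tabular}
\end{table}

Our results are as follows.
\begin{itemize}
\item We give a parameter-free method for links that carry $B\ge1$ bits per
round. All agents return the same point. With high probability and in
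expectation, its gap is
\[
\Ot\Bigl(LD\sqrt{\frac{d}{nT}}+\frac{L_0D}{T}\Bigl(\frac dB+
\frac{d^{3/4}}{\sqrt B\,(1-\sigma)^{1/4}}+\frac{d^{1/4}}{\sqrt{1-\sigma}}\Bigr)\Bigr).
\]
This improves \eqref{eq:source} already for $B=1$. For $B\ge d$ it recovers the
rate of tuned accelerated smoothing.
\item We remove the factor $d^{1/4}$ from the total communication of accelerated
smoothing. The samples and the local objectives may be nonconvex, and their
Lipschitz constant affects the number of bits only through logarithms.
\item To show that the upper bound is tight, we prove that no protocol improves
its terms $\sqrt{d/(nT)}$ and $d/(BT)$ in high dimension on networks with a
bottleneck.
\end{itemize}

The gain comes from one observation. A Gaussian smoothing with bias $\eps$ can
have curvature $\sqrt d\,L_0^2/\eps$ in one direction, but its curvature
averaged over directions is only $O(L_0^2/\eps)$. A method that moves along at
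most $\sqrt d$ random directions at a time pays only for the average.

Several ingredients are known. Hessian traces govern random-direction methods
for smooth objectives in \cite{YYFL,CORE}, and Laplacians of smoothed convex
functions are bounded in \cite{LSV}. Accelerated random search is due to
Nesterov and Spokoiny \cite{NS}, and we use the linear coupling form of
\cite{AO}. Two perturbation scales appear in \cite{DJWW}. Tuning is removed by
grid search and validation, as in \cite{AK}.

\section{Problem Setup}

The agents solve
\[
\min_{x\in\X}f(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,\qquad
f_i(x):=\E_{\xi_i}[F_i(x;\xi_i)],
\]
from a common point $x_0\in\X$. We write $x^\star$ for a minimizer, $\Pi$ for
Euclidean projection, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the
Euclidean or operator norm, the Frobenius norm and the nuclear norm. The letter
$C$ denotes absolute constants.

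\begin{assumption}\label{a1}
$\X\subset\R^d$ is convex and compact, and its diameter is $D$.
\end{assumption}

\begin{assumption}\label{a2}
Every $F_i(\cdot;\xi_i)$ is $L$-Lipschitz on $\R^d$. The average $f$ is convex
and $L_0$-Lipschitz on $\R^d$, where $0<L_0\le L$.
\end{assumption}

\begin{assumption}\label{a3}
In one query, agent $i$ chooses $x,x'\in\R^d$ and receives $F_i(x;\xi_i)$ and
$F_i(x';\xi_i)$ for one fresh independent sample $\xi_i$.
\end{assumption}

One may always take $L_0=L$. Unlike \cite{CR}, we do not assume that the samples
are convex. Assumption~\ref{a3} is the two-point oracle of \cite{DJWW,RL}. It
allows more than D-POEM uses, since our pairs need not be centered in $\X$.

The graph is connected and undirected. In one \emph{round}, an agent makes at
most one query and sends at most $B$ bits to each neighbor. The agents read a
common random string, as in \cite{CORE,DeComFL}, and local arithmetic is exact.
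They communicate over a breadth-first spanning tree, whose depth we denote by
$\Delta$ (put $\Delta=1$ if $n=1$). With distinct $O(\log n)$-bit identifiers,
the tree, $n$ and $\Delta$ are computed once in $\Ot(\Delta)$ rounds
\cite{Peleg}. We do not count these rounds, which would change only logarithmic
factors. For comparison with \cite{CR}, let
$\sigma:=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$, where $W$ is any symmetric
doubly stochastic matrix supported on the graph. The method never uses $W$.

\section{Method}

Define a word length, a number of directions and a batch size by
\begin{equation}\label{eq:kq}
w:=\lceil\log_2(2n^2T+1)\rceil,\qquad
k:=\min\{d,\lceil B\Delta/w\rceil\},\qquad
q:=\Delta+\lceil kw/B\rceil,
\end{equation}
and put $M:=(3d^{3/2}/k+d^2/k^2)^{1/2}$.

Algorithm~\ref{alg:trial} performs one \emph{trial} of $N$ stages with guesses
$\hat L,\hat L_0,\hat R$ for $L$, $L_0$ and $\|x_0-x^\star\|$. Its parameters are
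\begin{equation}\label{eq:par}
\begin{gathered}
S:=4\hat L\sqrt w,\qquad \nu:=\frac{S^2}{nq},\qquad
r:=\frac{\hat RM}{\sqrt d\,N},\qquad \mu:=\frac{r}{6d^{3/2}N},\\
\gamma:=\min\Bigl\{\frac{\hat R}{24M\hat L_0N},\frac{\hat R}{\sqrt{d\nu N^3}}\Bigr\},
\qquad \eta:=\frac{6d\gamma}{k}.
\end{gathered}
\end{equation}
The constraint enters through
$\varphi_i(x;\xi_i):=F_i(x;\xi_i)+\hat L_0\dist(x,\X)$. Each query combines a
private perturbation $r\zeta$, which smooths the objective and is never
transmitted, with a public direction $v_j$. Its result is reduced to a vote
$\pm1$. The network only adds votes, so all agents hold the same iterates. Let
$\mathcal B$ be the ball of radius $\hat R$ around $x_0$.

\begin{algorithm}[t]
\caption{$\mathrm{Trial}(\hat L,\hat L_0,\hat R,N)$}\label{alg:trial}
\begin{algorithmic}[1]
\State $z_0\gets x_0$
\For{$t=1,\dots,N$}
\State $y_t\gets x_{t-1}+\frac{2}{t+1}(z_{t-1}-x_{t-1})$
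\State Read fresh independent $v_1,\dots,v_k\sim\mathcal N(0,I)$ from the common string
\ForAll{agents $i$ in parallel, $q$ times independently}
\State Draw private $j\sim\mathrm{Unif}\{1,\dots,k\}$, $\zeta\sim\mathcal N(0,I)$,
$u\sim\mathrm{Unif}[-S,S]$
\State $s\gets\bigl(\varphi_i(y_t+r\zeta+\mu v_j;\xi_i)-\varphi_i(y_t+r\zeta-\mu v_j;\xi_i)\bigr)/(2\mu)$
\State Cast a vote on direction $j$: $+1$ if $s\ge u$, and $-1$ otherwise
\EndFor
\State Add the votes along the tree and broadcast the totals $c_1,\dots,c_k$
\State $g_t\gets\frac{S}{nq}\sum_{j=1}^kc_jv_j$
\State $x_t\gets y_t-\eta g_t$,\qquad $z_t\gets\Pi_{\mathcal B}(z_{t-1}-\gamma t\,g_t)$
\EndFor
\State \textbf{Output:} $\Pi_{\X}(x_N)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Parameter-free voting method}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\X$, radius floor $r_\epsilon\in(0,D]$, number of rounds $T$
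\State $\hat x\gets x_0$
\For{each level $J\in\{1,2,4,\dots\}$ with
$T_J:=\lfloor T/(80J^5)\rfloor\ge3q$, largest first}
\ForAll{integers $-J\le a'\le a\le J$ and $0\le l\le J$}
\State Run $\mathrm{Trial}(2^a,2^{a'},2^lr_\epsilon,\lfloor T_J/(3q)\rfloor)$
independently $J$ times
\EndFor
\State $\hat x\gets$ the winner of a validation among $\hat x$ and the outputs of these trials
\EndFor
\State \textbf{Output:} $\hat x$, at every agent
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} removes the guesses. Like D-POEM, it takes a radius
floor and a horizon. It uses none of $L,L_0,D,\sigma$, and no confidence level.

Validation at level $J$ works as follows. Let $\varrho\le D$ be the largest
distance from a candidate to $x_0$; if $\varrho=0$, there is nothing to choose.
For each candidate $x$, agent $i$ computes the average $a_i(x)$ of $T_J$ fresh
values of $(F_i(x;\xi_i)-F_i(x_0;\xi_i))/\varrho$. By taking a maximum over the
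tree, the agents find the least integer $e\in[-T,T]$ with $|a_i(x)|\le2^e$ for
all $i$ and $x$. If there is none, they keep $\hat x$. Otherwise they round each
$nT2^{-e}a_i(x)$ to a nearest integer and sum over $i$. The first candidate with
the smallest sum wins.

\section{Main Result}

The proofs are in Appendix~\ref{app}. We first study one trial whose guesses are
\emph{valid}, meaning that $\hat L\ge L$, $\hat L\ge\hat L_0\ge L_0$ and
$\hat R\ge\|x_0-x^\star\|$. Put
\[
\varphi:=f+\hat L_0\dist(\cdot,\X),\qquad h(x):=\E\,\varphi(x+r\zeta),\qquad
\beta:=2\hat L_0/r .
\]
Fix a stage, condition on the earlier ones, and drop the index $t$. With
$v=(v_1,\dots,v_k)$, we split the estimator into a sketch, a noise and a bias:
\begin{equation}\label{eq:dec}
g=\gs+\gn+\gb,\qquad
\gs:=\frac1k\sum_{j=1}^k\langle\nabla h(y),v_j\rangle v_j,\qquad
\gn:=g-\E[g\mid v].
\end{equation}
The first two parts are mostly isotropic, and the next lemma shows that
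isotropic moves are cheap. Smoothness alone would give the factor $d$ in place
of $\sqrt d$.

\begin{lemma}[Average curvature]\label{lem:curv}
The function $h$ is convex and $2\hat L_0$-Lipschitz. It satisfies
$\varphi\le h\le\varphi+2\hat L_0r\sqrt d$ and $\|\nabla^2h\|_F\le\beta$. For
every $x$ and every centered Gaussian vector $Z$ with covariance $\Sigma$,
\begin{equation}\label{eq:heat}
\E\,h(x+Z)\le h(x)+\tfrac12\sqrt d\,\beta\,\|\Sigma\|.
\end{equation}
\end{lemma}

As a result, a long step along the sketch still decreases $h$.

\begin{lemma}[Sketch]\label{lem:sketch}
We have $\E\gs=\nabla h(y)$, $\E\|\gs\|^2\le\frac{3d}{k}\|\nabla h(y)\|^2$ and
\[
\E\,h(y-2\eta\gs)\le h(y)-\eta\|\nabla h(y)\|^2 .
\]
\end{lemma}

The votes depend on the directions nonlinearly. Since they all have the same
magnitude, symmetrization removes this dependence and \eqref{eq:heat} applies
again.

\begin{lemma}[Vote noise]\label{lem:noise}
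We have $\E\|\gn\|^2\le d\nu$ and $\E\,h(y-2\eta\gn)\le h(y)+4k\eta\nu$.
\end{lemma}

The bias comes from the finite difference and from the bounded range of the
threshold $u$.

\begin{lemma}[Bias]\label{lem:bias}
We have $\E\|\gb\|\le\bar b:=\hat L_0/(2N)+2\hat L\sqrt d/(nT)$.
\end{lemma}

In the accelerated scheme, the decrease in Lemma~\ref{lem:sketch} cancels the
second moment of the sketch. The remaining noise $\nu$ is proportional to $1/n$,
which gives the linear speedup.

\begin{proposition}[One trial]\label{prop:trial}
Let Assumptions~\ref{a1}--\ref{a3} hold. For any positive integers $k\le d$, $q$
and $N$ with $qN\le T$, a trial with valid guesses satisfies
\[
\E f(\Pi_\X(x_N))-f(x^\star)\le
\frac{28M\hat L_0\hat R}{N}+61\hat L\hat R\sqrt{\frac{wd}{nqN}} .
\]
\end{proposition}

To pass from stages to rounds, we return to the choice \eqref{eq:kq} and define
\[
\Gamma:=\frac{wd}{B}+d^{3/4}\sqrt{\frac{w\Delta}{B}}+d^{1/4}\Delta .
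\]

\begin{lemma}[Network cost]\label{lem:net}
A stage takes at most $3q$ rounds, and Algorithm~\ref{alg:main} takes at most
$T$ rounds. Moreover, $q\le qM\le9\Gamma$ and
$\Delta\le\lceil\log(2n)/\sqrt{1-\sigma}\rceil$.
\end{lemma}

Adding the validation errors gives the main guarantee.

\begin{theorem}[Function gap]\label{thm:gap}
Let Assumptions~\ref{a1}--\ref{a3} hold. Let $\delta\in(0,1)$,
$R:=\max\{\|x_0-x^\star\|,r_\epsilon\}$ and
\[
\theta:=2+|\log_2L|+|\log_2L_0|+\log_2(R/r_\epsilon)+\log_2(1/\delta).
\]
If $T\ge\theta$, then with probability at least $1-\delta$ the output of
Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:gap}
f(\hat x)-f(x^\star)\le C\Bigl(\theta^{5/2}LR\sqrt{\frac{wd}{nT}}
+\frac{\theta^3LD}{\sqrt{nT}}+\frac{\theta^5L_0R\,\Gamma}{T}\Bigr).
\end{equation}
\end{theorem}

The algorithm does not depend on $\delta$, so we can integrate over $\delta$ and
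obtain an unconditional expectation. In our bounds, $\Ot$ hides powers of $w$
and of the value of $\theta$ at $\delta=1/2$.

\begin{theorem}[Convergence rate]\label{thm:rate}
Under Assumptions~\ref{a1}--\ref{a3}, for all $T\ge1$ and $B\ge1$,
\begin{equation}\label{eq:rate}
\E f(\hat x)-f(x^\star)=\Ot\Bigl(LD\sqrt{\frac d{nT}}
+\frac{L_0D}{T}\Bigl(\frac dB+d^{3/4}\sqrt{\frac\Delta B}+d^{1/4}\Delta\Bigr)\Bigr).
\end{equation}
The bound also holds with $(1-\sigma)^{-1/2}$ in place of $\Delta$. If
$B\Delta\le\sqrt d$, it equals
$\Ot\bigl(LD\sqrt{d/(nT)}+L_0Dd/(BT)\bigr)$.
\end{theorem}

\begin{remark}
The gap never exceeds $L_0D$. Also $\min\{1,\Gamma/T\}\le\sqrt{\Gamma/T}$ and
$\Gamma\le3wd\Delta$. Hence, even for $B=1$, the expected gap is
$\Ot(LD\sqrt d/((1-\sigma)^{1/4}\sqrt T))$ at every horizon. Up to logarithms,
our guarantee is therefore never worse than \eqref{eq:source}, and for large $T$
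it is smaller by the factor $\sqrt n/(1-\sigma)$.
\end{remark}

\begin{corollary}[Query and communication complexity]\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $0<\eps\le L_0D$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} has expected gap at most $\eps$ for a horizon
\[
T_\eps=\Ot\Bigl(\frac{dL^2D^2}{n\eps^2}+\frac{L_0D}{\eps}\Bigl(\frac dB
+\frac{d^{3/4}}{\sqrt B\,(1-\sigma)^{1/4}}+\frac{d^{1/4}}{\sqrt{1-\sigma}}\Bigr)\Bigr).
\]
\item[(b)] Suppose that $L,L_0,D$ are known. On every connected graph, one trial
reaches expected gap $\eps$ with
$\Ot\bigl(dL^2D^2/(n\eps^2)+\sqrt d\,L_0D/\eps\bigr)$ queries per agent and
$\Ot(dL_0D/\eps)$ bits per link.
\end{enumerate}
\end{corollary}

The improvement we claim consists of the upper bounds above. The last theorem
serves to certify their tightness. Say that a graph has a \emph{bottleneck} if
some set of between $n/3$ and $2n/3$ nodes is joined to the rest by at most two
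edges. Paths, cycles and complete binary trees are examples.

\begin{theorem}[Tightness]\label{thm:low}
There are absolute constants $c,d_0>0$ with the following property. Let the graph
have a bottleneck, let $\X$ be a ball of diameter $D$, and suppose that
$d\ge d_0$ and $BT\le c\,d^{8/7}$. For every randomized $T$-round protocol in
which a fixed agent outputs $\hat x\in\X$, there is an instance with convex
$L$-Lipschitz samples on which
\[
\E f(\hat x)-f(x^\star)\ge c\,LD\min\Bigl\{1,\sqrt{\frac d{nT}}+\frac d{BT}\Bigr\}.
\]
\end{theorem}

In this range, Theorem~\ref{thm:rate} with $L_0=L$ is thus optimal up to
logarithms whenever $B\Delta\le\sqrt d$. The statistical term follows the
argument of \cite{DJWW}. We prove the bandwidth term in full because the
published bounds we know do not imply it. They give about $d\log(1/\eps)$ bits
\cite{TL}, concern exact solutions \cite{VWW}, or restrict the algorithm
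\cite{AS,Tyurin}.

\section{Conclusion and Discussion}

Counting one-bit votes on a few shared directions gives a parameter-free method
whose leading error term matches, up to logarithms, that of one machine making
all $nT$ queries. The network contributes only a term of order $1/T$. That term
depends on the Lipschitz constant of the average objective, and its bandwidth
part is optimal in high dimension.

\paragraph{Discussion.}
We do not claim that the two terms of \eqref{eq:rate} containing $\Delta$ are
optimal. With convex local objectives, wide links and a very large diameter,
sliding needs fewer rounds. Theorem~\ref{thm:low} covers only accuracies above
a constant multiple of $LDd^{-1/7}$. The spanning tree ties the method to a fixed
network. We report no experiments, and the constants and logarithms caused by the
grid search are large. An adaptive step rule that replaces the search would
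matter in practice.

\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemma}

\begin{proof}[of Lemma~\ref{lem:curv}]
The function $\varphi$ is convex and $2\hat L_0$-Lipschitz, and averaging
preserves both properties. The bounds on $h-\varphi$ follow from Jensen's
inequality and $\E\|\zeta\|\le\sqrt d$. Gaussian integration by parts gives
$\nabla^2h(x)=r^{-1}\E[\nabla\varphi(x+r\zeta)\zeta^\top]$. For $\|A\|_F=1$, it
follows that
\[
\langle A,\nabla^2h(x)\rangle=r^{-1}\E\langle\nabla\varphi(x+r\zeta),A\zeta\rangle
\le\beta\,\E\|A\zeta\|\le\beta .
\]
Finally, a second integration by parts yields
\[
\frac{\mathrm d}{\mathrm dt}\E\,h(x+\sqrt tZ)
=\tfrac12\E\langle\Sigma,\nabla^2h(x+\sqrt tZ)\rangle
\le\tfrac12\beta\|\Sigma\|_F\le\tfrac12\sqrt d\,\beta\|\Sigma\|.
\]
Integrate over $t\in(0,1)$. \qed
\end{proof}

\subsection{The three parts of the estimator}

By \eqref{eq:par}, $\eta\le d\hat R/(4kM\hat L_0N)$ and
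$\beta=2\hat L_0\sqrt dN/(\hat RM)$. Since $M^2=(3+\sqrt d/k)d^{3/2}/k$ and
$M\ge d/k$, we obtain
\begin{equation}\label{eq:step}
\eta\beta\,(3+\sqrt d/k)\le\tfrac12,\qquad \hat L_0\eta N\le\hat R/4 .
\end{equation}

\begin{proof}[of Lemma~\ref{lem:sketch}]
Write $G=\nabla h(y)$. The case $G=0$ is trivial. Otherwise let
$\tau_j=\langle G,v_j\rangle/\|G\|$ and $\chi=\frac1k\sum_j\tau_j^2$, so that
$\E\chi=1$ and $\E\chi^2=1+2/k\le3$. Then $\gs=\chi G+Z$. Given the $\tau_j$, the
vector $Z$ is centered Gaussian with covariance
$\frac\chi k(\|G\|^2I-GG^\top)$. Hence $\E\gs=G$ and
\[
\E\|\gs\|^2=\bigl(1+(d+1)/k\bigr)\|G\|^2\le(3d/k)\|G\|^2 .
\]
Apply \eqref{eq:heat} conditionally on the $\tau_j$, and then
$\beta$-smoothness:
\begin{align*}
\E\,h(y-2\eta\gs)&\le\E\,h(y-2\eta\chi G)+2\eta^2\beta\sqrt d\,\|G\|^2/k\\
&\le h(y)-2\eta\|G\|^2+2\eta^2\beta(3+\sqrt d/k)\|G\|^2 .
\end{align*}
The claim follows from \eqref{eq:step}. \qed
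\end{proof}

\begin{proof}[of Lemma~\ref{lem:noise}]
Index the $nq$ queries by $a$. Let $j_a$ be the direction and $\varsigma_a$ the
vote of query $a$. Then $g=\sum_aX_a$, where the vectors
$X_a=\frac S{nq}\varsigma_av_{j_a}$ are independent given $v$. Thus
$\E\|\gn\|^2\le\sum_a\E\|X_a\|^2=d\nu$.

Let $(X_a')$ be an independent copy of $(X_a)$ given $v$, and let $\epsilon_a$ be
independent uniform signs. For the convex function $\Psi(x)=h(y-2\eta x)$,
\[
\E\Psi(\gn)\le\E\Psi\Bigl(\sum_a(X_a-X_a')\Bigr)
=\E\Psi\Bigl(\sum_a\epsilon_a(X_a-X'_a)\Bigr)
\le\E\Psi\Bigl(2\sum_a\epsilon_aX_a\Bigr).
\]
The products $\epsilon_a\varsigma_a$ are independent uniform signs, and they are
independent of $v$ and of $(j_a)$. Therefore the sums
$m_j=\sum_{a:j_a=j}\epsilon_a\varsigma_a$ are jointly independent of $v$, and
$\E\sum_jm_j^2=nq$. Given $(m_j)$, the vector
$\sum_a\epsilon_aX_a=\frac S{nq}\sum_jm_jv_j$ is centered Gaussian with
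covariance $(\frac S{nq})^2\sum_jm_j^2\,I$. By \eqref{eq:heat},
$\E\Psi(\gn)\le h(y)+8\sqrt d\,\beta\eta^2\nu$. Finally,
$\sqrt d\,\beta\eta\le k/2$ by \eqref{eq:step}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bias}]
Given $s$, the mean of $S$ times the vote is $s$ clipped to $[-S,S]$. So
$\E[g\mid v]=\frac1k\sum_j\bar s(v_j)v_j$, where $\bar s(v_j)$ is the mean of the
clipped quotient over a uniform agent $i$, $\zeta$ and $\xi_i$. Without clipping,
this mean would be $(h(y+\mu v_j)-h(y-\mu v_j))/(2\mu)$, which is within
$\beta\mu\|v_j\|^2/2$ of $\langle\nabla h(y),v_j\rangle$. With $s$ the quotient
of a uniform agent along $v_1$, this gives
\[
\E\|\gb\|\le\tfrac12\beta\mu\,\E\|v_1\|^3+\E\bigl[(|s|-S)_+\|v_1\|\bigr].
\]
Since $\E\|v_1\|^3\le3d^{3/2}$, the first term is at most $\hat L_0/(2N)$. For
fixed $i,\zeta,\xi_i$, the quotient $s$ is an odd $2\hat L$-Lipschitz function of
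$v_1$. Gaussian concentration gives $\Prob(|s|\ge t)\le2e^{-t^2/(8\hat L^2)}$, so
\[
\E(|s|-S)_+^2\le\int_0^\infty4t\,e^{-(S^2+t^2)/(8\hat L^2)}\,\mathrm dt
=16\hat L^2e^{-2w}.
\]
By Cauchy--Schwarz, the second term is at most
$4\hat L\sqrt d\,e^{-w}\le2\hat L\sqrt d/(nT)$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:trial}]
Let $a_t=\gamma t$, $A_t=\gamma t(t+1)/2$ and $G_t=\nabla h(y_t)$. Write $\E_t$
for the expectation given the stages before $t$. By \eqref{eq:dec}, convexity and
the Lipschitz bound,
\[
h(x_t)\le\tfrac12h(y_t-2\eta\gs_t)+\tfrac12h(y_t-2\eta\gn_t)+2\hat L_0\eta\|\gb_t\|.
\]
Lemmas~\ref{lem:sketch}--\ref{lem:bias} therefore give
\begin{equation}\label{eq:x}
\E_th(x_t)\le h(y_t)-\tfrac\eta2\|G_t\|^2+2k\eta\nu+2\hat L_0\eta\bar b .
\end{equation}
The point $z_t$ is within $a_t\|\gb_t\|$ of
$\Pi_{\mathcal B}(z_{t-1}-a_t(\gs_t+\gn_t))$. Also $x^\star\in\mathcal B$, and
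$\frac12\|\cdot-x^\star\|^2$ is $2\hat R$-Lipschitz on $\mathcal B$. Using
nonexpansiveness and $\E_t[\gn_t\mid v]=0$, we get
\begin{equation}\label{eq:z}
\begin{split}
\tfrac12\E_t\|z_t-x^\star\|^2\le{}&\tfrac12\|z_{t-1}-x^\star\|^2
-a_t\langle G_t,z_{t-1}-x^\star\rangle\\
&+\tfrac12a_t^2\bigl(\tfrac{3d}k\|G_t\|^2+d\nu\bigr)+2\hat Ra_t\bar b .
\end{split}
\end{equation}
Since $A_ty_t=A_{t-1}x_{t-1}+a_tz_{t-1}$, convexity gives
\begin{equation}\label{eq:y}
A_th(y_t)\le A_{t-1}h(x_{t-1})+a_th(x^\star)+a_t\langle G_t,z_{t-1}-x^\star\rangle .
\end{equation}
Put $\mathcal P_t=A_t(h(x_t)-h(x^\star))+\frac12\|z_t-x^\star\|^2$. Add $A_t$
times \eqref{eq:x} to \eqref{eq:z} and \eqref{eq:y}. Because
$a_t^2/2\le\gamma A_t$ and $k\eta=6d\gamma$, the coefficient of $\|G_t\|^2$ is
nonpositive, and
\[
\E_t\mathcal P_t\le\mathcal P_{t-1}+13d\gamma\nu A_t
+2(\hat L_0\eta A_t+\hat Ra_t)\bar b .
\]
Sum over $t$, divide by $A_N\ge\gamma N^2/2$, and use \eqref{eq:step} and
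\eqref{eq:par}:
\begin{align*}
\E h(x_N)-h(x^\star)&\le\frac{\hat R^2}{\gamma N^2}+13d\gamma\nu N+\frac52\hat R\bar b\\
&\le\frac{24M\hat L_0\hat R}{N}+14\hat R\sqrt{\frac{d\nu}{N}}+\frac52\hat R\bar b .
\end{align*}
Now $f(\Pi_\X(x_N))\le\varphi(x_N)\le h(x_N)$, because $\hat L_0\ge L_0$. By
Lemma~\ref{lem:curv}, $h(x^\star)\le f(x^\star)+2M\hat L_0\hat R/N$. Substitute
$\nu$ and $\bar b$, and use $M\ge1$ and $qN\le T$. \qed
\end{proof}

\subsection{Network cost}

\begin{proof}[of Lemma~\ref{lem:net}]
Every sum we need lies in $[-n^2T,n^2T]$, so its residue modulo $2^w$ determines
it. To add $k$ words, write each with its least significant bit first, and cut
their concatenation into $\lceil kw/B\rceil$ chunks. A node can compute chunk $j$
of the sum over its subtree from chunks $1,\dots,j$ of its children. A node at
depth $l$ can thus send chunk $j$ in round $\Delta-l+j$. The root has the sums
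after $q$ rounds, and the broadcast takes $q$ more. With the queries, a stage
takes $3q$ rounds. A maximum is computed in the same way, after a shift to
nonnegative integers and with the most significant bit first.

Level $J$ has $K_J=(2J+1)(J+1)^2J\le12J^4$ trials of at most $T_J$ rounds each.
Its validation takes $(K_J+1)T_J$ rounds of queries and $K_J+2$ sums or maxima of
at most $2q\le T_J$ rounds each. The level therefore takes at most
$39J^4T_J\le T/(2J)$ rounds, and all levels together take at most $T$.

Let $b=B/w$. We have $q\le3\Delta+1/b$ and
$1\le M\le\sqrt3\,d^{3/4}/\sqrt k+d/k$. If $k=d$, then $M\le3d^{1/4}$ and so
$qM\le9\Gamma$. Otherwise $k/b\ge\Delta\ge1$, so $q\le3k/b$ and
\[
qM\le3d^{3/4}\sqrt{q/b}+3d/b\le3d^{3/4}\sqrt{3\Delta/b}+6d/b\le9\Gamma .
\]

The last claim is the classical Chebyshev bound on the diameter. If $\sigma=0$,
the graph is complete. Otherwise let $l=\lceil\log(2n)/\sqrt{1-\sigma}\rceil$ and
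let $P$ be the Chebyshev polynomial of degree $l$. Since
$\operatorname{arccosh}(1/\sigma)\ge\sqrt{1-\sigma}$, we have $P(1/\sigma)>n$.
Hence $\|P(W/\sigma)/P(1/\sigma)-\frac1n\mathbf1\mathbf1^\top\|<1/n$. All entries
of $P(W/\sigma)$ are then positive, so any two nodes are within distance $l$.
\qed
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[of Theorem~\ref{thm:gap}]
Let $J_*<2\theta$ be the least power of two that is at least $\theta$. Since
$T\ge\theta$, we have $2^{-T}\le L\le2^T$. As $|a_i(x)|\le L$, the exponent $e$
exists in every validation and satisfies $2^e\le2L$.

Multiplied by $\varrho2^e/(n^2T)$, the sum computed for a candidate $x$ estimates
$f(x)-f(x_0)$. Rounding contributes an error of at most $LD/(nT)$. Given the
candidates, the unrounded estimate is an unbiased average of $nT_J$ independent
variables in $[-LD,LD]$. The levels $J\le J_*$ compute at most $14J_*^4$
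estimates. Let $\lambda=\log(56J_*^4/\delta)\le C\theta$. By Hoeffding's
inequality, with probability at least $1-\delta/2$ each of these estimates has
error at most
\[
\epsilon_J:=LD\sqrt{2\lambda/(nT_J)}+LD/(nT).
\]
On this event, the winner of a level $J\le J_*$ is within $2\epsilon_J$ of its
best candidate, and the previous winner is always a candidate. Executed levels
have $T_J\ge T/(160J^5)$. The total loss over these levels is therefore at most
$C\theta^3LD/\sqrt{nT}$.

It remains to find one good candidate. Suppose that level $J_*$ is not executed.
Then $T<240J_*^5q\le C\theta^5\Gamma$, and all executed levels are below $J_*$.
The initial point has gap at most $L_0R\le C\theta^5L_0R\,\Gamma/T$, which proves
\eqref{eq:gap}.

Suppose that level $J_*$ is executed. The choice $a=\lceil\log_2L\rceil$,
$a'=\lceil\log_2L_0\rceil$, $l=\lceil\log_2(R/r_\epsilon)\rceil$ occurs in it.
These guesses are valid and are within a factor two of $L,L_0,R$. Their trials
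have $qN\ge T/(960J_*^5)$. By Proposition~\ref{prop:trial} and
Lemma~\ref{lem:net}, each has expected gap at most
\[
C\bigl(\theta^5L_0R\,\Gamma/T+\theta^{5/2}LR\sqrt{wd/(nT)}\bigr).
\]
The gaps are nonnegative and independent. By Markov's inequality, all $J_*$ of
them exceed twice this bound with probability at most $2^{-J_*}\le\delta/2$. A
union bound completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
Replace the factors $R$ in \eqref{eq:gap} by $D\ge R$. The resulting bound also
holds when $T<\theta$, because the gap is at most $L_0D$ and $\Gamma\ge1$. It thus
bounds the $(1-\delta)$-quantile of the gap for every $\delta\in(0,1)$.
Integrating over $\delta$ gives \eqref{eq:rate}, since powers of $\log(1/\delta)$
are integrable. Lemma~\ref{lem:net} gives the version with $\sigma$. If
$B\Delta\le\sqrt d$, both terms containing $\Delta$ are at most $d/B$. \qed
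\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
Part (a) restates Theorem~\ref{thm:rate}. For (b), apply
Proposition~\ref{prop:trial} with guesses $L,L_0,D$ and with
$k=\lceil\sqrt d\rceil$, so that $M\le2\sqrt d$. Take
$N=\lceil112\sqrt d\,L_0D/\eps\rceil$ and $T=qN$, where $q$ is the least positive
integer that makes the second term at most $\eps/2$. Each agent makes $qN$
queries, and each tree edge carries $2kwN$ bits. \qed
\end{proof}

\subsection{Tightness proof}

We reduce to a two-party problem. Alice holds $U$ and Bob holds $V$, which are
independent Haar-distributed orthogonal $m\times m$ matrices. Fix $K\ge1$ and an
integer $p\ge2$. A transcript is \emph{certifying} if it determines vectors
$x\ne0$ and $y$ such that
\[
\|y-Ux\|+\|x-Vy\|\le K\|x\|/p
\]
for all inputs consistent with it. Put $z=1-1/p$.

\begin{lemma}[Resolvent trace]\label{lem:res}
Let $\|A\|\le1$ and $G=(I-zA)^{-1}$. Then $\tr(G-I)\ge-1-3\|A\|_*$. If
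$\|x-Ax\|\le K\|x\|/p$ for some $x\ne0$, then
$\tr(G-I)\ge p/(K+1)^2-1-3\|A\|_*$.
\end{lemma}

\begin{proof}
For any $x'$ and $u=(I-zA)x'$,
\[
2\langle u,Gu\rangle-\|u\|^2=\|x'\|^2-z^2\|Ax'\|^2\ge0 .
\]
So $\langle u,Gu\rangle\ge1/2$ for all unit vectors $u$. In the second case, the
vector $u=(I-zA)x$ has $\|u\|\le(K+1)\|x\|/p$ and
$\langle u,Gu\rangle=\langle u,x\rangle\ge\|x\|^2/p$. Then $u_1=u/\|u\|$
satisfies $\langle u_1,Gu_1\rangle\ge p/(K+1)^2$. In the first case, let $u_1$ be
any unit vector.

Write $A=A_1+A_2$, where $A_1$ carries the singular values above $1/2$, and let
$G_2=(I-zA_2)^{-1}$. Then $\|G_2-I\|_*\le2\|A\|_*$, and $G-G_2=zGA_1G_2$ has rank
at most $2\|A\|_*$. Extend $u_1$ to an orthonormal basis in which $u_1$ and at
most $2\|A\|_*$ further vectors span a space containing the range of $G-G_2$.
Each further vector contributes at least $-1/2$ to $\tr(G-I)$. On the remaining
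vectors, the quadratic forms of $G$ and $G_2$ agree, so together they contribute
at least $-2\|A\|_*$. \qed
\end{proof}

The next proof controls posterior variances by revealing extra bits. This device
is modeled on linear-tilt localization \cite{CE} and on density restoration
\cite{GPW}.

\begin{lemma}[Cost of a certificate]\label{lem:cert}
Let $m\ge p^7$. If a deterministic $Q$-bit protocol produces a certifying
transcript with probability at least $1/2$, then
\[
Q\ge\frac m{180}\Bigl(\frac p{2(K+1)^2}-1\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: information bounds the mean.}
A standard Gaussian $m\times m$ matrix has a polar decomposition $Z=UP$, where
$U$ is Haar and independent of $P$. Hence $\E[Z\mid U]=(\E s)U$, where $s$ is a
uniformly chosen singular value of $Z$. We have $\E s^2=m$ and
$\E s^4=m(2m+1)$, so H\"older's inequality gives $(\E s)^2\ge m/3$. By Jensen's
inequality, $\log\E e^{\langle A,U\rangle}\le3\|A\|_F^2/(2m)$ for all $A$. By the
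variational formula for relative entropy, a law with mean $X$ has relative
entropy at least $m\|X\|_F^2/6$ with respect to Haar measure.

\emph{Step 2: extra bits.}
Given any history of bits sent by the parties, $U$ and $V$ are independent. Let
$X,Y$ be their conditional means, and call $\mathcal E=\|X\|_F^2+\|Y\|_F^2$ the
energy. Put $\kappa=12/m$. A history is \emph{regular} if $\langle A,U\rangle$ and
$\langle A,V\rangle$ have conditional variance at most $\kappa$ whenever
$\|A\|_F=1$. The empty history is regular, with variances $1/m$.

At a regular history, the next protocol bit is sent, or the process stops if all
$Q$ have been sent. At any other history there is a violating $A$, say with
$\Var\langle A,U\rangle=\omega>\kappa$. Alice then sends an extra sign with
probabilities $(1\pm\vartheta\langle A,U-X\rangle)/2$, where
$\vartheta=1/(2\sqrt m)$. Bob acts likewise for $V$. The protocol ignores the
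extra bits.

Given the history, an extra sign is uniform, carries at most $\vartheta^2\omega$
nats of information, and changes $\langle A,X\rangle$ by $\pm\vartheta\omega$. So
it raises the expected energy by at least $\vartheta^2\omega^2$. This is at least
$\kappa$ times its information, and at least $\vartheta^2\kappa^2$. Since
$\mathcal E\le2m$, the process stops almost surely. After any fixed number of
steps, Step~1 and the chain rule give
$\frac m6\E\mathcal E\le Q+\E\mathcal E/\kappa$. By bounded convergence, the final
expected energy $\rho$ satisfies
\begin{equation}\label{eq:energy}
\rho\le12Q/m .
\end{equation}

Let $H_t$ be the first regular history containing $t$ protocol bits. Let
$X_t,Y_t,\mathcal E_t$ and $\E_t$ refer to it. Between $H_t$ and $H_{t+1}$ only one
party speaks, because the other party's conditional law does not change. Let
$\Lambda_t$ be the increment of the speaker's mean. These are martingale
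increments, so $\E\sum_t\|\Lambda_t\|_F^2=\rho$. Let $\tau$ be the first $t$ with
$\mathcal E_t>p$, or $Q$ if there is none. Then $\E\mathcal E_\tau\le\rho$ and
$\Prob(\mathcal E_\tau>p)\le\rho/p$.

\emph{Step 3: little is learned in directions that are already known.}
Put $\Xi_t=\|Y_t\Lambda_tY_t\|_F$ if Alice speaks, and
$\Xi_t=\|X_t\Lambda_tX_t\|_F$ if Bob speaks. We claim that
\begin{equation}\label{eq:xi}
\E\sum_{t<\tau}\Xi_t^2\le14\kappa p\rho .
\end{equation}
Let $\psi_t(Y)=\E_t\|Y(U-X_t)Y\|_F^2$. Applying regularity to each entry gives
\[
\E_t\|Y(U-X_t)Y'\|_F^2\le\kappa\|Y\|_F^2\|Y'\|_F^2 .
\]
So $\psi_t$ is the diagonal of a four-linear form of norm at most $\kappa$. On the
ball $\|Y\|_F^2\le p$, its gradient has norm at most $4\kappa p^{3/2}$ and its
Hessian has norm at most $12\kappa p$.

Let $P_t=\psi_t(Y_t)\mathbf 1\{\mathcal E_t\le p\}$ and suppose that $t<\tau$. If
Alice speaks, then $Y_{t+1}=Y_t$, and the law of total variance gives
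$\E_tP_{t+1}\le P_t-\E_t\Xi_t^2$. If Bob speaks, then $\psi_{t+1}=\psi_t$ and
\[
P_{t+1}\le P_t+\langle\nabla\psi_t(Y_t),\Lambda_t\rangle
+6\kappa p\|\Lambda_t\|_F^2+\kappa p^2\mathbf 1\{\mathcal E_{t+1}>p\}.
\]
For $\mathcal E_{t+1}\le p$, this is Taylor's formula. Otherwise $P_{t+1}=0$, and
it follows from $4p^{3/2}\|\Lambda_t\|_F\le p^2+4p\|\Lambda_t\|_F^2$. The linear
term has conditional mean zero. Sum over $t<\tau$ and use $P_0=0\le P_\tau$. This
bounds Alice's part of \eqref{eq:xi} by $7\kappa p\rho$. Bob's part is symmetric.

\emph{Step 4: the resolvent trace is almost a martingale.}
The means are contractions. Let $G_t=(I-zY_tX_t)^{-1}$ and
$\tilde G_t=(I-zX_tY_t)^{-1}$. Both have norm at most $p$, they have the same
trace, and $G_tY_t=Y_t\tilde G_t$. If Alice speaks, two applications of the
resolvent identity give
\[
G_{t+1}=G_t+zG_tY_t\Lambda_tG_t+z^2G_t(Y_t\Lambda_tY_t)\tilde G_t\Lambda_tG_{t+1}.
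\]
The middle term has conditional mean zero. The trace of the last term is at most
$p^3\Xi_t\|\Lambda_t\|_F$. If Bob speaks, the same argument applies to
$\tilde G_t$. Since $G_0=I$, Cauchy--Schwarz and \eqref{eq:xi} give
\[
\E\tr(G_\tau-I)\le p^3\sqrt{14\kappa p}\,\rho\le13\rho .
\]

With probability at least $1/2-\rho/p$, we have $\tau=Q$ and the transcript is
certifying. In that case Jensen's inequality gives
\[
\|x-Y_\tau X_\tau x\|\le\|x-Y_\tau y\|+\|y-X_\tau x\|\le K\|x\|/p .
\]
In all cases $\|Y_\tau X_\tau\|_*\le\mathcal E_\tau/2$. By Lemma~\ref{lem:res},
\[
13\rho\ge\Bigl(\frac12-\frac\rho p\Bigr)\frac p{(K+1)^2}-1-\frac32\rho .
\]
Hence $15\rho\ge p/(2(K+1)^2)-1$, and \eqref{eq:energy} finishes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:low}]
It suffices to treat the two terms separately, each at a convenient scale.

\emph{Bandwidth term.}
Let $\X$ be the ball of radius $3$ around the origin, let $L=9$, and put
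$m=\lfloor d/2\rfloor$. Let $p_0\le p\le m^{1/7}$, where $p_0$ is a large absolute
constant. Fix a unit vector $e_0\in\R^m$. On the first $2m$ coordinates, define
\[
f_U(x,y)=\|y-Ux\|,\qquad
f_V(x,y)=\|x-Vy\|+\Bigl(\frac1{4\sqrt p}-\langle e_0,x\rangle\Bigr)_+ .
\]
Give the agents on one side of the bottleneck a multiple of $f_U$, and the others
a multiple of $f_V$, so that $f=f_U+f_V$. The multiples are at most $3$, so the
local functions are convex and $9$-Lipschitz. The function $f$ is $4$-Lipschitz.

The matrix $O=VU$ is Haar. Define $e_{j+1}$ by normalizing the component of $Oe_j$
orthogonal to $e_0,\dots,e_j$. Given $Oe_0,\dots,Oe_{j-1}$, the vector $Oe_j$ is
uniform on the unit sphere of their orthogonal complement. Those $j$ vectors lie
in the span of $e_0,\dots,e_j$, so the projection of $Oe_j$ on this span has
expected squared norm $1/(m-j)$. Thus $\E\|Oe_j-e_{j+1}\|\le2/\sqrt m$ for $j<p$.
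Moreover, $\|O^je_0-e_j\|\le\sum_{i<j}\|Oe_i-e_{i+1}\|$. By Markov's inequality,
with probability at least $1-4p^{3/2}/\sqrt m\ge3/4$, these distances are at most
$1/(2\sqrt p)$ for all $j<p$. In that case
\begin{equation}\label{eq:kry}
\tfrac12\|a\|\le\Bigl\|\sum_{j<p}a_jO^je_0\Bigr\|\le2\|a\|
\qquad\text{for all }a\in\R^p .
\end{equation}

Assume \eqref{eq:kry}. Put $S_l=\sum_{j<l}O^j$ and
$x^\circ=p^{-3/2}S_p^\top S_pe_0$. Then $\|x^\circ\|\le2$ and
$\langle e_0,x^\circ\rangle\ge1/(4\sqrt p)$. Since $\|(I-O)S_p^\top\|\le2$, also
$\|x^\circ-Ox^\circ\|\le4/p$. The feasible point $(x^\circ,Ux^\circ)$ shows that
$\min_\X f\le4/p$.

Conversely, let $f(x,y)\le6/p$. Then $\|x-Ox\|\le6/p$ and, for large $p_0$,
$\langle e_0,x\rangle\ge1/(5\sqrt p)$. For $1\le l\le p$, the identity
$lI=S_l+(I-O)\sum_{j<l}(l-1-j)O^j$ and \eqref{eq:kry} give
\[
\langle e_0,x\rangle\le2\|x\|/\sqrt l+2\sqrt l\,\|x-Ox\|.
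\]
With $l=\lfloor p/120^2\rfloor$, the last term is at most $1/(10\sqrt p)$. Hence
$\|x\|\ge c_1$ for an absolute constant $c_1\in(0,1)$.

Suppose that a network protocol has expected gap at most $1/(4p)$ for all $U,V$.
Alice and Bob simulate the two sides with at most $4BT$ bits. The party holding
the output announces a nearest point $(x,y)$ of a fixed $1/(4p)$-net of the ball
in $\R^{2m}$, using at most $2m\log_2(25p)+1$ bits. Two more bits report whether
$\|y-Ux\|\le6/p$ and whether $\|x-Vy\|\le6/p$. With probability at least $1/2$,
\eqref{eq:kry} holds and the gap is at most $1/p$. Then $f(x,y)\le6/p$, and the
transcript is certifying with $K=12/c_1$. Fix the random coins so that this
probability remains at least $1/2$. For large $p_0$, Lemma~\ref{lem:cert} gives
$BT\ge c_2mp$ with an absolute constant $c_2>0$.

Now choose $p=\max\{p_0,\lfloor BT/(c_2m)\rfloor+1\}$. For small $c$ and large
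$d_0$, we have $p\le m^{1/7}$, while $BT<c_2mp$. So some instance has expected gap
above $1/(4p)$, which is at least a constant multiple of $\min\{1,d/(BT)\}$.

\emph{Statistical term.}
If $nT>e^{d/2}/8$, then $\sqrt{d/(nT)}\le d^{-1/7}\le d/(BT)$ for large $d_0$, and
we are done. Otherwise let $\X$ be the unit ball and put
$\alpha^2=\min\{1,d/(8nT)\}$. For a uniform $s\in\{\pm1\}^d$, let
\[
F_i(x;\xi)=\langle\alpha s/\sqrt d+\xi,x\rangle,\qquad \xi\sim\mathcal N(0,I/d).
\]
The gap at $x\in\X$ is at least $\frac\alpha2\|x+s/\sqrt d\|^2$. This is at least
$\alpha/2$ times the fraction of indices $j$ with $s_jx_j\ge0$.

A query reveals only a projection of the random slope, of rank at most two. By
the chain rule, the relative entropies between the run under $s$ and the runs
under its $d$ single flips sum to at most $4\alpha^2nT$. By Pinsker's inequality,
the average total variation distance is at most $1/2$. The expected fraction
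above is therefore at least $1/4$.

Finally, condition each sample on $\|\xi\|\le2$. This preserves $f$ and makes the
samples $3$-Lipschitz. It changes the law of the run by at most
$nTe^{-d/2}\le1/8$ in total variation. The expected gap is thus at least
$\alpha/16$. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{AO} Allen-Zhu, Z., Orecchia, L.: Linear coupling: an ultimate
unification of gradient and mirror descent. In: ITCS (2017)
\bibitem{AS} Arjevani, Y., Shamir, O.: Communication complexity of distributed
convex learning and optimization. In: NeurIPS (2015)
\bibitem{AK} Attia, A., Koren, T.: How free is parameter-free stochastic
optimization? In: ICML (2024)
\bibitem{BGG} Beznosikov, A., Gorbunov, E., Gasnikov, A.: Derivative-free method
for composite optimization with applications to decentralized distributed
optimization. arXiv:1911.10645 (2019)
\bibitem{CR} Chen, J., Rogozin, A.: A parameter-free zeroth-order algorithm for
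decentralized stochastic convex optimization. arXiv:2603.15219 (2026)
\bibitem{CE} Chen, Y., Eldan, R.: Localization schemes: a framework for proving
mixing bounds for Markov chains. In: FOCS (2022)
\bibitem{Dorn} Dorn, Y., Osmanov, O., Loginov, T., Tupitsa, N., Dvinskikh, D.,
Gasnikov, A.: Adaptive two-points zero-order accelerated methods for stochastic
convex optimization problems. arXiv:2610.15202 (2026)
\bibitem{DBW} Duchi, J.C., Bartlett, P.L., Wainwright, M.J.: Randomized smoothing
for stochastic optimization. SIAM J. Optim. 22(2), 674--701 (2012)
\bibitem{DJWW} Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal
rates for zero-order convex optimization: the power of two function evaluations.
IEEE Trans. Inf. Theory 61(5), 2788--2806 (2015)
\bibitem{Gas} Gasnikov, A., et al.: The power of first-order smooth optimization
for black-box non-smooth problems. arXiv:2201.12289 (2022)
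\bibitem{GPW} G\"o\"os, M., Pitassi, T., Watson, T.: Query-to-communication
lifting for BPP. In: FOCS (2017)
\bibitem{SafeEF} Islamov, R., As, Y., Fatkhullin, I.: Safe-EF: error feedback for
nonsmooth constrained optimization. arXiv:2505.06053 (2025)
\bibitem{LLZ} Lan, G., Lee, S., Zhou, Y.: Communication-efficient algorithms for
decentralized and stochastic optimization. arXiv:1701.03961 (2017)
\bibitem{LSV} Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex
optimization with membership oracles. In: COLT (2018)
\bibitem{DeComFL} Li, Z., Ying, B., Liu, Z., Dong, C., Yang, H.: Achieving
dimension-free communication in federated learning via zeroth-order optimization.
arXiv:2405.15861 (2024)
\bibitem{NS} Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of
convex functions. Found. Comput. Math. 17(2), 527--566 (2017)
\bibitem{OPT} Omiya, G., Poirion, P.-L., Takeda, A.: Randomized subspace Nesterov
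accelerated gradient. arXiv:2605.00740 (2026)
\bibitem{Peleg} Peleg, D.: Distributed Computing: A Locality-Sensitive Approach.
SIAM (2000)
\bibitem{RL} Ren, K., Luo, L.: A parameter-free and near-optimal zeroth-order
algorithm for stochastic convex optimization. In: ICML (2025)
\bibitem{Scaman} Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massouli\'e, L.:
Optimal algorithms for non-smooth distributed optimization in networks. In:
NeurIPS (2018)
\bibitem{Shamir} Shamir, O.: An optimal algorithm for bandit and zero-order
convex optimization with two-point feedback. JMLR 18(52), 1--11 (2017)
\bibitem{TL} Tsitsiklis, J.N., Luo, Z.-Q.: Communication complexity of convex
optimization. J. Complexity 3(3), 231--243 (1987)
\bibitem{Tyurin} Tyurin, A.: Optimality in decentralized optimization under
bandwidth constraints. arXiv:2603.20735 (2026)
\bibitem{VWW} Vempala, S.S., Wang, R., Woodruff, D.P.: The communication
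complexity of optimization. In: SODA (2020)
\bibitem{YLZ} Yang, S., Li, D.-Y., Zhang, L.: Distributed online convex
optimization with compressed communication: optimal regret and applications.
arXiv:2604.09276 (2026)
\bibitem{YYFL} Yue, P., Yang, L., Fang, C., Lin, Z.: Zeroth-order optimization
with weak dimension dependency. In: COLT (2023)
\bibitem{CORE} Yue, P., Zhao, H., Fang, C., He, D., Wang, L., Lin, Z., Zhu,
S.-C.: CORE: common random reconstruction for distributed optimization with
provable low communication complexity. arXiv:2309.13307 (2023)
\end{thebibliography}
\end{document}
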